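\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\def\d{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{A folk theorem and multiple Markov equilibria for dynamic\\ mean-variance reinsurance with heterogeneous beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the set of time-consistent reinsurance strategies of a mean-variance insurer in the Cram\'er--Lundberg model, with arbitrary heterogeneous beliefs and incentive-compatible contracts. The known equilibrium is myopic and is usually presented as the only one. We show that, whenever the myopic contract varies with time, it is dominated by equilibria that depend on the claim record. We then prove a folk theorem. If the contract varies near maturity and claims are frequent enough, every admissible strategy is an equilibrium outcome up to any fixed date before maturity. Consequently, the best equilibrium asymptotically earns the whole precommitment gain, whereas the myopic one loses a fixed fraction of it. Uniqueness also fails without memory. For an open set of exponential beliefs we construct a continuum of Markov equilibria, with Lipschitz value functions, in which the insurer pursues a self-fulfilling surplus target. The equilibrium inequalities hold uniformly over dates, states and deviations.
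\end{abstract}

\section{Introduction}

\subsection{Background}
A plan that is mean-variance optimal today is no longer optimal after a run of good or bad claims. An insurer who can bind himself solves the problem once, at the initial date. An insurer who cannot is modelled as a continuum of players, one for each date, and follows an equilibrium of their game; see \citet{BC10}, \citet{BKM17} and the survey of \citet{HZ21}. The difference between the two values is commonly read as the cost of being unable to commit.

\subsection{Research Motivation and Problem Statement}
With constant risk aversion, the equilibrium is computed by inserting an affine function of the surplus into the extended Hamilton--Jacobi--Bellman (HJB) system. A strictly concave static problem remains at each date, and we call its solution the \emph{myopic} contract. \citet{LLY17} obtain excess-of-loss reinsurance in this way. \citet{GHW25} add heterogeneous beliefs and incentive compatibility, and find contracts with several layers and co-insurance.

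Both papers state that the equilibrium is unique. Their arguments cover contracts that depend only on the date and the claim size. An insurer also knows his surplus and his past claims. We ask what time consistency implies once he may use this information, and how much it really costs.

\subsection{Literature Review}
Uniqueness for the extended HJB system is left open by \citet{BKM17}. It is known for \emph{open-loop} mean-variance equilibria, in which later players do not react to a deviation; see \citet{HJZ17} and, for reinsurance, \citet{WCW21}. Non-Markovian equilibria in Brownian models are studied by \citet{HP20} and \citet{PR25}. Multiple equilibria occur in mean-variance stopping \citep{CL19}, and in infinite-horizon saving problems with present bias, both with memory \citep{BRY15} and without it \citep{KS03,EL10,CW18}. Here the horizon is finite, and neither the surplus nor the past affects the insurer's preferences or opportunities.

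We borrow three ideas from game theory. \citet{KK20} sustain cooperation before a deadline by balancing a second-order temptation against a first-order reward that arrives at Poisson times. \citet{BK85} turn multiplicity at the end of a game into a folk theorem. \citet{A88} enforces behaviour with extreme continuations. Our Markov equilibria resemble the step-function rules of \citet{KS03}.

\subsection{Main Contributions}
Theorem \ref{t:dich} decides, apart from a borderline case, when the myopic strategy is the only equilibrium among strategies that read the claim record. Theorem \ref{t:folk} is the folk theorem, and Corollary \ref{c:pre} shows that the relative cost of time consistency vanishes for a large portfolio. These results require no densities, no likelihood ratio and no ordering of beliefs. The key step is a family of equilibria with \emph{exactly the myopic value but different means}. The player who inherits one of them does not care which it is. Earlier players do, because the choice changes their variance.

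Theorem \ref{t:markov} shows that uniqueness fails even among functions of time and current surplus, in the exponential example of \citet{GHW25}. Its proof uses both the heterogeneity of beliefs and the incentive constraint.

\subsection{Organization of the Paper}
Section \ref{s:2} sets up the model. Section \ref{s:3} treats general beliefs and Section \ref{s:4} exponential beliefs. Section \ref{s:5} gives numerical values and Section \ref{s:6} concludes. All proofs are in the appendix.

\section{Formulation of problem}\label{s:2}
Claims arrive on $[0,T]$ according to a Poisson process $N$ with intensity $\beta>0$. Their sizes are independent copies of $Y\ge0$, independent of $N$. The insurer's belief is $\P$, with expectation $\E$ and survival function $S$. The reinsurer's belief is $\Q$, with $\E^\Q$ and $S^\Q$. We assume $\E[Y^2]<\infty$ and $\E^\Q[Y]<\infty$.

A contract is a retention function in the incentive-compatible class
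\[
\mathcal C=\{R:\R_+\to\R_+ \mid R(0)=0,\ 0\le R(y)-R(x)\le y-x \text{ for } x\le y\},
\]
which is compact for locally uniform convergence. The indemnity is $I(y)=y-R(y)$. We write $\E[R]$ for $\E[R(Y)]$. A process $(R_t)$ in $\mathcal C$ is \emph{admissible} if it is a Borel function of $t$ and the claims before $t$. With loading $\theta\ge0$, $\kappa=1+\theta$, interest rate $r>0$ and premium income $c$, the surplus satisfies
\[
\d X_t=\big(c-\beta\kappa\E^\Q[Y-R_t]+rX_t\big)\d t-R_t(Y_{N_t})\d N_t .
\]
Put $\rho_t=e^{r(T-t)}$ and $W_t=\rho_tX_t+(c-\beta\kappa\E^\Q[Y])\int_t^T\rho_s\d s$. This is the terminal surplus obtained by ceding everything after $t$. Then $W_T=X_T$ and
\begin{equation}\label{e:W}
\d W_t=\beta\rho_t\kappa\E^\Q[R_t]\d t-\rho_tR_t(Y_{N_t})\d N_t .
\end{equation}
The player at date $t$ maximizes $J_t=\E_t[W_T]-\frac\gamma2\Var_t(W_T)$, where $\gamma>0$.

\begin{definition}
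The \emph{claim record} lists the date and size of each past claim and the contract under which it was settled. A \emph{record strategy} is a Borel map from the date and the record to $\mathcal C$. A \emph{Markov strategy} is a Borel map from $(t,W_{t-})$ to $\mathcal C$ for which, from every initial point, the claim-free part of \eqref{e:W} has exactly one continuous solution with the prescribed right derivative at every date.
\end{definition}

\begin{definition}\label{d:eq}
Given a strategy, a date $t$ and a state, let $J_t^h$ be the value of using some admissible process on $(t,t+h]$ and then applying the strategy to the resulting state. The strategy is an \emph{equilibrium} if $\sup(J_t^h-J_t)=o(h)$ as $h\downarrow0$. The supremum is over all dates, states and deviations.
\end{definition}

This is the closed-loop condition of \citet{BKM17}, on which \citet{GHW25} rely, with two additional demands. The error must be uniform, and the deviation may react to claims.

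\begin{problem}
Determine which admissible processes arise in equilibrium, and compare the equilibrium values with the precommitment value $V^{\rm pre}=\sup J_0$, taken over all admissible processes.
\end{problem}

\section{Equilibrium reinsurance with general beliefs}\label{s:3}

\subsection{The myopic strategy and a verification lemma}
Define
\[
\mu(R)=\kappa\E^\Q[R]-\E[R]=\int_0^\infty R'(y)\big(\kappa S^\Q(y)-S(y)\big)\d y,\qquad
\ell_t(R)=\rho_t\mu(R)-\frac\gamma2\rho_t^2\E[R^2].
\]
For $\alpha>0$, let $R^\alpha$ maximize $\mu(R)-\frac\alpha2\E[R^2]$ over $\mathcal C$. It exists by compactness and is $\P$-a.s.\ unique by strict concavity, so $m(\alpha)=\mu(R^\alpha)$ is well defined. We fix a Borel selection $\alpha\mapsto R^\alpha$.

The myopic strategy is $R_t^*=R^{\gamma_t}$, where $\gamma_t=\gamma\rho_t$. It is the equilibrium of \citet{GHW25}. With $\ell_t^*=\ell_t(R_t^*)$, its value and mean are $V^*=W_t+U_t^*$ and $g^*=W_t+G_t^*$, where
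\[
U_t^*=\beta\int_t^T\ell_s^*\d s,\qquad G_t^*=\beta\int_t^T\rho_s\,m(\gamma_s)\d s .
\]

\begin{lemma}\label{l:m}
The maps $m$ and $\alpha\mapsto R^\alpha\in L^2(\P)$ are locally Lipschitz, and $m$ is nonincreasing. We have $m(\alpha)=m(\alpha')$ if and only if $R^\alpha=R^{\alpha'}$ $\P$-a.s. If $m$ is not constant, then $\E[R^\alpha]>0$ for all $\alpha$.
\end{lemma}

We say that the myopic contract \emph{varies} on a time interval if $m(\gamma_t)$ is not constant there.

For a record strategy, $G_t=\E_t[W_T]-W_t$ and $U_t=J_t-W_t$ depend only on the date and the record. Let $G_t'$ and $U_t'$ be their values after the entry $(t,Y,R)$ is added to the record, and put
\[
\Psi_t(R)=\rho_t\mu(R)+\E\Big[U_t'-U_t-\frac\gamma2\big(G_t'-G_t-\rho_tR(Y)\big)^2\Big].
\]

\begin{lemma}[Verification]\label{l:ver}
Fix a record, and let $R_t$ be the contract prescribed for it. For almost every $t$,
\begin{equation}\label{e:ode}
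-\dot U_t=\beta\Psi_t(R_t),\qquad -\dot G_t=\beta\big(\rho_t\mu(R_t)+\E[G_t'-G_t]\big).
\end{equation}
If $R_t$ maximizes $\Psi_t$ for every date and record, the strategy is an equilibrium, with error $O(h^2)$. Conversely, in an equilibrium each fixed $R\in\mathcal C$ satisfies $\Psi_t(R)\le\Psi_t(R_t)$ for almost every $t$.
\end{lemma}

These conditions are the extended HJB system with the record as a state variable.

\subsection{Multiplicity and the folk theorem}

\begin{lemma}\label{l:end}
Suppose that the myopic contract varies on $[t_1,T]$. There is $c_0>0$, independent of $\beta$, with the following property. Let $\Delta=c_0\min\{\beta,\beta^2\}$. For each $\delta\in[0,\Delta]$ there is a record equilibrium $B_\delta$ on $(t_1,T]$, reading only claims after $t_1$, such that $G_{t_1}=G_{t_1}^*-\delta$ and $U=U^*$ at every date and record. Its contract always maximizes $\Psi_t$, and $B_0$ is myopic.
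\end{lemma}

In $B_\delta$ the insurer owes himself a period of over-insurance with expected cost $\delta$. Each claim settled under the prescribed contract cancels part of this debt. The cancellation offsets part of the claim, and it is worth exactly what the over-insurance costs.

\begin{theorem}\label{t:dich}
Let $\beta>0$.
\begin{itemize}
\item[(i)] If the myopic contract varies on $[0,T]$, there is a continuum of record equilibria whose values are at least $V^*$ at every date and record, and strictly larger at date $0$.
\item[(ii)] If $m$ is constant on a neighbourhood of $[\gamma,\gamma e^{rT}]$, every record equilibrium prescribes, for each record and almost every date, a contract that equals $R^*_t$ $\P$-a.s.\ and has the same premium.
\end{itemize}
\end{theorem}

\begin{theorem}[Folk theorem]\label{t:folk}
Let $0<t_1<T$, and suppose that the myopic contract varies on $[t_1,T]$. There is $\beta_0$ such that, for all $\beta\ge\beta_0$ and \emph{every} admissible process $(R_t)$, some record equilibrium uses $(R_t)$ on $[0,t_1]$ along its path. Its initial value is
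\[
\E[W_{t_1}]-\frac\gamma2\Var(W_{t_1})+U^*_{t_1}.
\]
\end{theorem}

Let $R^+$ and $R^-$ maximize and minimize $\mu$ over $\mathcal C$, and put $\mu^\pm=\mu(R^\pm)$. Thus $R^+$ retains the layers on which $\kappa S^\Q>S$, and $\mu^+=\int_0^\infty(\kappa S^\Q-S)_+\d y$. Let $V^{\rm eq}$ be the supremum of $J_0$ over record equilibria.

\begin{corollary}\label{c:pre}
Suppose that $m(\alpha)<m(\gamma)$ for all $\alpha>\gamma$. Then
\[
\lim_{\beta\to\infty}\frac{V^{\rm eq}-W_0}{\beta}
=\lim_{\beta\to\infty}\frac{V^{\rm pre}-W_0}{\beta}
=\frac{e^{rT}-1}{r}\int_0^\infty\big(\kappa S^\Q(y)-S(y)\big)_+\d y .
\]
The myopic gain per unit of intensity, $U_0^*/\beta$, does not depend on $\beta$ and is strictly smaller.
\end{corollary}

\begin{remark}
If $\P=\Q$ and $\theta>0$, then $m(\alpha)=\theta\E[Y\wedge(\theta/\alpha)]$. The hypothesis then holds as soon as $\P(Y\ge\theta/\gamma)>0$, so the classical excess-of-loss model is covered. Until shortly before $T$, the nearly optimal equilibria use $R^+$ up to the moment when $W$ reaches a target, and then cede everything. These two contracts involve no co-insurance and do not depend on $\gamma$.
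\end{remark}

\section{Markov equilibria for a special form of belief heterogeneity}\label{s:4}
Let $Y$ be exponential, with mean $\theta_1$ under $\P$ and mean $\theta_2$ under $\Q$. Assume that
\begin{equation}\label{e:par}
1+\theta<1+\gamma\theta_1e^{rT}<\theta_2/\theta_1 .
\end{equation}
Changing the units of time and money, we take $\beta=\theta_1=1$ in the analysis, and write $q=\theta_1/\theta_2$. For $0<\lambda<1$ let $R_\lambda(y)=(y+\ln\lambda)_+$, so that the cover is limited to $-\ln\lambda$. The next lemma shows that such contracts remain best replies under perturbations of the continuation payoff, including discontinuous ones.

\begin{lemma}\label{l:best}
There is $\eta>0$ with the following property. Let $|p-1|\le\eta$, and let $\Gamma:\R_+\to\R$ be Borel with
\[
\Gamma(0)=0,\qquad \Gamma(x)\ge(1-\eta)x,\qquad |\Gamma(x)-x-\gamma_0x^2/2|\le\eta(1+x^2),
\]
where $\gamma_0=\gamma e^{rT}$. Put $C=\int_0^\infty\Gamma(x)e^{-x}\d x$. Then
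\[
\max_{R\in\mathcal C}\big\{p\kappa\E^\Q[R]-\E[\Gamma(R)]\big\}=\max_{\lambda>0}\big\{p\kappa\lambda^q/q-\lambda C\big\}.
\]
The maximizing $\lambda$ is less than $1$, and $R_\lambda$ attains the left side.
\end{lemma}

\begin{theorem}\label{t:markov}
Assume \eqref{e:par} and let $\beta>0$. For every sufficiently small $t_0>0$ and every $w_0\in\R$, there is a Markov equilibrium with the following properties.
\begin{itemize}
\item[(i)] Its value function is Lipschitz on compact sets, and it is myopic from $t_0$ on.
\item[(ii)] At each date $t<t_0$ there is a nondegenerate interval of surplus levels from which $W_{t_0}=w_0$ exactly, unless a loss is retained in between.
\item[(iii)] At date $0$ its value strictly exceeds $V^*$ on a subinterval, which moves by translation with $w_0$.
\end{itemize}
Hence, for any initial surplus, a continuum of Markov equilibria is strictly better than the myopic one.
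\end{theorem}

The target $w_0$ has no intrinsic meaning. Each player steers towards it because later players do.

\section{Numerical illustrations}\label{s:5}
Take exponential claims with $\theta_1=2$, $\theta=0.35$, $\gamma=1$, $r=0.1$ and $T=10$, as in Case (i) of Section 5 of \citet{GHW25}. If $\theta_2\le\theta_1$, then $\mu(R)\le\theta\E[R]$, so $U_0^*/\beta\le T\theta^2/(2\gamma)$. Corollary \ref{c:pre} gives the following gains over full cession, per unit of intensity.
\begin{center}
\begin{tabular}{lcc}
\hline
Reinsurer's mean & Myopic equilibrium & Best equilibrium, $\beta\to\infty$\\
\hline
$\theta_2=1$ & at most $0.6125$ & $1.56$\\
$\theta_2=2$ & at most $0.6125$ & $12.03$\\
\hline
\end{tabular}
\end{center}
Their Case (ii) has $\theta_1=0.5$, $\theta_2=1$, $\gamma=0.1$, $r=0.1$, $T=10$ and $\theta=0.05$. Condition \eqref{e:par} reads $1.05<1+0.05e<2$, so Theorem \ref{t:markov} applies to it.

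\section{Conclusion}\label{s:6}
For a large portfolio, time consistency alone neither determines the form of the reinsurance contract nor costs a fixed share of the attainable gain. Both effects come from selecting the myopic equilibrium, and the Markov restriction does not suffice to select it.

Some questions remain. Theorem \ref{t:dich} does not cover the case in which $m$ is constant on $[\gamma,\gamma e^{rT}]$ but on no neighbourhood of it. The feedback in Theorem \ref{t:markov} is discontinuous along two curves and is constructed for a short initial period. We do not decide whether the extended HJB system in the variables $(t,x)$ has a second $C^1$ solution.

\section*{Appendix}
Throughout, $K$ denotes a constant that may change from line to line.

\begin{proof}[Proof of Lemma \ref{l:m}]
Write $R=R^\alpha$ and $\bar R=R^{\alpha'}$, and use the inner product of $L^2(\P)$. The two first-order conditions give
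\[
\alpha\langle R,R-\bar R\rangle\le m(\alpha)-m(\alpha')\le\alpha'\langle \bar R,R-\bar R\rangle .
\]
Hence $\alpha\|R-\bar R\|^2\le(\alpha'-\alpha)\langle\bar R,R-\bar R\rangle$, and so $\alpha\|R-\bar R\|\le|\alpha'-\alpha|\,\|\bar R\|$. This proves the Lipschitz bounds. It also shows that if one $R^{\alpha'}$ vanishes a.s., then all do, and $m$ is constant. For $\alpha'>\alpha$ we get $\langle\bar R,R-\bar R\rangle\ge0$, and therefore $m(\alpha)-m(\alpha')\ge\alpha\|R-\bar R\|^2$. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ver}]
Since $0\le R(Y)\le Y$, the first two conditional moments of $W_T-W_t$ are bounded uniformly in the record. Conditioning on whether a claim occurs in $(t,t+h]$ shows that, for a fixed record, they are uniformly Lipschitz in $t$. So are $G$ and $U$.

Take any admissible process on $(t,t+h]$, and let $\bar R_s$ be its contract before the first claim. By the law of total variance,
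\[
J_t^h=\E_t[(W+U)_{t+h}]-\frac\gamma2\Var_t\big((W+G)_{t+h}\big).
\]
Two or more claims contribute $O(h^2)$. A single claim at date $s$ changes $(W+U)_{t+h}$, relative to the claim-free path, by $U_s'-U_s-\rho_s\bar R_s(Y)+O(h)$. The same holds with $G$ in place of $U$. Consequently, with $U_{t+h}$ now evaluated at the unchanged record,
\[
J_t^h=W_t+U_{t+h}+\beta\int_t^{t+h}\Psi_s(\bar R_s)\d s+O(h^2)
\]
uniformly. Applied to the strategy itself, this gives the first equation in \eqref{e:ode}. The same expansion of the mean gives the second. Subtraction yields
\[
J_t^h-J_t=\beta\int_t^{t+h}\big(\Psi_s(\bar R_s)-\Psi_s(R_s)\big)\d s+O(h^2).
\]
Sufficiency follows at once. Necessity follows from Lebesgue's differentiation theorem with $\bar R_s=R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:end}]
By Lemma \ref{l:m}, $m'(\gamma_t)<0$ on a subset of $[t_1,T]$ of positive measure. So for some $k>0$ the closed set
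\[
\mathcal T=\{t\in[t_1,T]: m(\gamma_t)-m(\gamma_t+\eta)\ge k\eta\ \text{ for } 0\le\eta\le k\}
\]
has positive measure. For $t\in\mathcal T$ and $\eta\in[0,k]$ put
\[
R=R^{\gamma_t+\eta},\qquad D=\rho_t\big(m(\gamma_t)-\mu(R)\big),\qquad L=\ell_t^*-\ell_t(R),\qquad b=\rho_t\E[R].
\]
The last three quantities are continuous in $(t,\eta)$. Moreover $k\eta\le D\le K\eta$, and $b$ is bounded away from zero. Optimality of $R$ gives $\frac12\rho_t\E[(R_t^*)^2-R^2]\ge D/(\gamma_t+\eta)$, and hence $0\le L\le\eta D/\gamma$.

For $\eta$ at most some $\eta_0>0$, the number $j=b-\sqrt{b^2-2L/\gamma}$ is therefore well defined. It satisfies $0\le j\le K\eta D\le D/2$ and
\begin{equation}\label{e:indiff}
\rho_t\mu(R)-\frac\gamma2\E[(\rho_tR-j)^2]=\ell_t^* .
\end{equation}
Since $D-j\ge D/2\ge k\eta/2$, we have $j\le K_1(D-j)^2$ for a constant $K_1>0$. Put $u_0=k\eta_0/2$. For $u\in[0,u_0]$ choose the least $\eta$ with $D-j=u$. This defines Borel maps $R(t,u)$ and $j(t,u)\le K_1u^2$, none of which depends on $\beta$.

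Let $u(x)=\min\{u_0,\sqrt{x/K_1}\}$. We define $B_\delta$ through a debt $\delta_t$, starting from $\delta_{t_1}=\delta$. For $t\notin\mathcal T$, the contract is $R_t^*$ and the debt does not move. For $t\in\mathcal T$, write $u=u(\delta_{t-})$ and apply the following rules.
\begin{itemize}
\item The contract is $R(t,u)$, and between claims $\dot\delta_t=-\beta u$.
\item A claim settled under this contract lowers the debt by $j(t,u)\le\delta_{t-}$.
\item A claim settled under any other contract leaves the debt unchanged.
\end{itemize}
The differential equation has a unique forward solution because $u$ is nondecreasing. Thus $\delta_t\ge0$ is a function of the date and the record. For small $c_0$,
\[
\int_0^\Delta\frac{\d x}{u(x)}\le\frac\Delta{u_0}+2\sqrt{K_1\Delta}\le\beta|\mathcal T|,
\]
so $\delta_T=0$ for every record.

Start from any record and follow $B_\delta$. On $\mathcal T$ the process $W_t+G_t^*-\delta_t$ has compensated drift $\beta(-D+u+j)=0$ and jumps $j-\rho_tR(Y)$. The same holds off $\mathcal T$ with $D=u=j=0$. It is therefore a square-integrable martingale ending at $W_T$, and $G_t=G_t^*-\delta_t$. Computing its variance from its jumps and using \eqref{e:indiff}, we find
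\[
U_t=\beta\,\E_t\int_t^T\Big(\rho_s\mu(R_s)-\frac\gamma2\E[(\rho_sR_s-j_s)^2]\Big)\d s=U_t^*,
\]
where the inner expectation is over the claim size only. Hence $\Psi_t=\ell_t^*$ at the prescribed contract, and $\Psi_t=\ell_t\le\ell_t^*$ at every other contract. Lemma \ref{l:ver} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dich}]
(i) For small $t_1>0$ the myopic contract varies on $[t_1,T]$. Prescribe $R_t^*$ up to $t_1$. Continue with $B_0$ if some claim has been settled under the prescribed contract by then, and with $B_\delta$, $\delta>0$, otherwise.

After such a claim, $\Psi_t=\ell_t$ and the prescription is optimal. Before it, $G_t=G_t^*-\delta_t$ with $\delta_t=\delta e^{-\beta(t_1-t)}$. Write $U_t=U_t^*+u_t$ and $f_t=\gamma\delta_t(\rho_t\E[R_t^*]-\delta_t/2)$. Then $\Psi_t(R_t^*)=\ell_t^*+f_t-u_t$, while $\Psi_t=\ell_t$ at all other contracts. By \eqref{e:ode},
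\[
u_t=\beta\int_t^{t_1}e^{-\beta(s-t)}f_s\d s .
\]
Choose $t_1\le1/(2\beta)$ and then $\delta$ so small that $0<\max f\le2\min f$ on $[0,t_1]$. This is possible by Lemma \ref{l:m}. Then $0<u_t\le f_t$ for $t<t_1$, and Lemma \ref{l:ver} applies. Different values of $\delta$ give different initial means.

(ii) One contract $R^*$ is now optimal for all $\alpha$ within some distance $\eta>0$ of $[\gamma,\gamma e^{rT}]$. For $R\in\mathcal C$ put $a=\mu(R^*)-\mu(R)$ and $b=\frac12\E[(R^*)^2-R^2]$. From $a\ge(\gamma_t\pm\eta)b$ we get $a-\gamma_tb\ge\eta|b|$. Hence
\[
|\mu(R^*)-\mu(R)|\le K\big(\ell_t^*-\ell_t(R)\big).
\]
Given an equilibrium, let $e(t)$ be the supremum of $|G-G^*|+|U-U^*|$ over all records and all dates in $[t,T]$. It is bounded, and $|\Psi_t-\ell_t|\le Ke(t)$ on $\mathcal C$. Lemma \ref{l:ver} with $R=R^*$ gives $\ell_t^*-\ell_t(R_t)\le Ke(t)$ for almost every $t$. Now \eqref{e:ode} yields $e(t)\le K\int_t^Te(s)\d s$. So $e=0$, and $\ell_t(R_t)=\ell_t^*$ almost everywhere.
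\end{proof}

\begin{proof}[Proof of Theorem \ref{t:folk}]
Let $\beta\ge1$, so that $\Delta=c_0\beta$. The constants below depend neither on $\beta$ nor on $(R_t)$. The strategy has three modes and starts in mode $0$.
\begin{center}
\begin{tabular}{ccc}
\hline
Mode & Contract up to $t_1$ & Strategy after $t_1$\\
\hline
$0$ & $R_t$ & $B_{\Delta/2}$\\
$+$ & $R^+$ & $B_0$\\
$-$ & $R^-$ & $B_\Delta$\\
\hline
\end{tabular}
\end{center}
If a mode ending with $B_\delta$ is followed from $t\le t_1$, then
\[
W_T-W_t=A+M,\qquad A=\beta\int_t^{t_1}\rho_s\mu(\bar R_s)\d s+G_{t_1}^*-\delta,
\]
where $\bar R_s$ is the contract of that mode. For every record, $|A|\le K\beta$, $\E_t[M]=0$ and $\E_t[M^2]\le K\beta$. Indeed, $M$ is a compensated sum of retained claims plus the centred gain from $B_\delta$, and the latter has variance $\frac2\gamma(G_{t_1}^*-\delta-U_{t_1}^*)$.

In modes $\pm$, $A$ is a deterministic number $G_t^\pm$, and $G_t^+-G_t^-\ge\Delta$. In mode $0$, both $A$ and $G_t$ always lie in $[G_t^-+\Delta/2,\,G_t^+-\Delta/2]$.

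The mode changes only when a claim at a date $t\le t_1$ is settled under a contract other than the prescribed one. The new mode is then the one among $\pm$ for which $G_t^\pm$ is farther from the current $G_t$, with ties resolved in favour of $+$. This rule is not circular, because $G_t$ is computed under compliance. Put $D=\max\{G_t^+-G_t,\,G_t-G_t^-\}$.

For any contract $R$,
\[
\Psi_t(R)+U_t=\rho_t\mu(R)+\E[G_t']-\frac\gamma2\big\|A+M-G_t-\rho_tR(Y)\big\|_2^2 .
\]
Here $A$ and $M$ refer to the continuation after the claim, and the norm averages over $Y$ and that continuation. The first two terms on the right are bounded by $K\beta$.

For the prescribed contract we have $|A-G_t|\le D-\Delta/2$ in each mode, so the norm is at most $D-\Delta/2+K\sqrt\beta$. For any other contract $|A-G_t|=D$, so the norm is at least $D-K\sqrt\beta$. For large $\beta$ the norms differ by at least $\Delta/4$, and their squares by at least $\Delta^2/16$. Every deviation thus lowers $\Psi_t$ by at least $\gamma c_0^2\beta^2/32-K\beta$, which is positive for large $\beta$.

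Lemmas \ref{l:ver} and \ref{l:end} show that the strategy is an equilibrium. On its path the mode stays $0$. The gain after $t_1$ is then independent of $W_{t_1}$ and has value $U_{t_1}^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:pre}]
Clearly $V^{\rm eq}\le V^{\rm pre}\le W_0+\beta\mu^+\int_0^T\rho_t\d t$. By Lemma \ref{l:m}, $0\le\ell_t^*<\rho_t\mu^+$, which proves the last assertion.

Fix $0<t_1<T$ and $0<a<\mu^+\int_0^{t_1}\rho_t\d t$. Use $R^+$ until $W$ reaches $W_0+\beta a$, and $R=0$ afterwards. As $W$ has no upward jumps,
\[
0\le W_0+\beta a-W_{t_1}\le(M_\beta-c_1\beta)_+
\]
for some $c_1>0$. Here $M_\beta$ is the centred sum of $\rho_tR^+(Y)$ over all claims up to $t_1$. The variables $M_\beta/\sqrt\beta$ have a fixed variance and converge in law to a normal variable with that variance. Their squares are therefore uniformly integrable as $\beta\to\infty$, and $\E[(M_\beta-c_1\beta)_+^2]=o(\beta)$.

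Since $U_{t_1}^*\ge0$, Theorem \ref{t:folk} gives $V^{\rm eq}\ge W_0+\beta a-o(\beta)$. Let $a$ increase to its bound, and then let $t_1\uparrow T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:best}]
Put $b(x)=\int_0^\infty(\Gamma(x+u)-\Gamma(x))e^{-u}\d u$. Then $b(0)=C=1+\gamma_0+O(\eta)$ and
\begin{equation}\label{e:b}
\Gamma(x)+b(x)=C+\int_0^xb(u)\d u,\qquad b(x)=1+\gamma_0+\gamma_0x+O\big(\eta(1+x^2)\big).
\end{equation}
We claim that $b(x)\le Ce^{(1-q)x}$. By \eqref{e:par}, we can fix $x_0>0$ with $\gamma_0(1+x_0)<(1-q)(1+\gamma_0)$. For $x\le x_0$, the identity in \eqref{e:b} and the lower bound on $\Gamma$ give
\[
b(x)-C\le\big(\gamma_0(1+x_0)+O(\eta)\big)x\le C(1-q)x .
\]
For $x\ge x_0$ and small $\eta$, the estimate in \eqref{e:b} gives $b(x)-C\le C\big((1-q)x+(1-q)^2x^2/2\big)$. This proves the claim.

Let $R\in\mathcal C$ and $I=y-R$. By \eqref{e:b}, a change of variables and Fubini's theorem, $\E[\Gamma(R)]=C-\int_0^\infty b(R)I'e^{-y}\d y$. Using the claim and $y=R+I$,
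\begin{align*}
p\kappa\E^\Q[R]-\E[\Gamma(R)]-\Big(\frac{p\kappa}q-C\Big)
&=\int_0^\infty\big(b(R)e^{-y}-p\kappa e^{-qy}\big)I'\d y\\
&\le\int_0^\infty e^{-qR}\big(Ce^{-I}-p\kappa e^{-qI}\big)I'\d y\\
&\le\int_0^\infty\big(Ce^{-u}-p\kappa e^{-qu}\big)_+\d u .
\end{align*}
For small $\eta$ we have $C>p\kappa$, so $Ce^{-d}=p\kappa e^{-qd}$ has a root $d>0$. Equality holds throughout for $I=y\wedge d$. Finally, $\lambda=e^{-d}$ maximizes the concave function $p\kappa\lambda^q/q-\lambda C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:markov}]
We solve the extended HJB system in three regions separated by two free boundaries, and then check Definition \ref{d:eq} directly.

\medskip\noindent\emph{Step 1: the equations.}
By Lemma \ref{l:best}, for small $t$ the myopic contract is $R_{\lambda_*}$, where $\kappa\lambda_*^{q-1}=1+\gamma\rho$ and $\rho=\rho_t$. For $t\le t_0$ use the coordinates
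\[
s=t_0-t,\qquad z=W_t-w_0+\int_t^{t_0}\rho_u\kappa\lambda_*(u)^q/q\d u .
\]
Under $R_\lambda$, the state $z$ has drift $a=\rho\kappa(\lambda^q-\lambda_*^q)/q$. It jumps down at rate $\lambda$ by an exponential amount $\xi$ with mean $\rho$. Write the inverse relation as $\lambda=\Lambda(t,a)$. Then $\Lambda_{aa}>0$ and $\Lambda_a(t,0)=1/C_*$, where $C_*=\rho+\gamma\rho^2$. In these coordinates, $V_z^*=g_z^*=1$, $V_s^*=-\lambda_*C_*$ and $g_s^*=-\lambda_*\rho$.

We seek the value and the mean in the form $V=V^*+v$ and $g=g^*+f$. The nonlocal terms are
\[
n_1(z)=\E[f(z-\xi)],\qquad n_2(z)=\E\Big[v(z-\xi)+\gamma\xi f(z-\xi)-\frac\gamma2f(z-\xi)^2\Big].
\]
If $v$ and $f$ vanish below some level, then $n=(n_1,n_2)$ vanishes there too, and it is determined by
\[
n_z=L:=\Big(\frac{f-n_1}\rho,\ \gamma n_1+\frac{v-\gamma f^2/2-n_2}\rho\Big).
\]
The expected cost of a jump is
\[
C:=\E\Big[V(z)-V(z-\xi)+\frac\gamma2\big(g(z)-g(z-\xi)\big)^2\Big]=C_*+v+\gamma f\Big(\rho+\frac f2-n_1\Big)-n_2 .
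\]
Define the following functions of $(t,a,v,f,n)$, which are holomorphic near $0$:
\[
F=a-\Lambda C+\lambda_*C_*,\qquad H=a-\Lambda(\rho+f-n_1)+\lambda_*\rho,\qquad P=\Lambda_aC-1 .
\]
Restricted to the contracts $R_\lambda$, the extended HJB system is
\begin{equation}\label{e:sys}
v_s=av_z+F,\qquad f_s=af_z+H,\qquad v_z=P,
\end{equation}
with $v=f=0$ at $s=0$. By convexity of $\Lambda$, it implies $V_s=\max_a\{aV_z-\Lambda C\}$.

\medskip\noindent\emph{Step 2: the three regions.}
We look for curves $z_-(s)<z_+(s)$, $s>0$, that start at $0$. In the lower region $z\le z_-$ we take $a=v=f=0$.

In the middle region $z_-<z\le z_+$, each claim-free path will meet $z_+$ when the remaining time is some $\sigma\le s$, and then follow it. We use $(\sigma,s)$ as coordinates. The upper edge is $\sigma=s$, and the lower edge is written $\sigma=s\omega(s)$. Put
\[
\mathcal K\varphi=\int_\sigma^s\varphi(\sigma,u)\d u,\qquad
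\mathcal M\varphi=\frac{\mathcal K\varphi}{s-\sigma},\qquad
\mathcal S\varphi=\int_0^\sigma\varphi(u,u)\d u+\mathcal K\varphi .
\]
Note that $\partial_\sigma\mathcal S\varphi=\mathcal K\partial_\sigma\varphi$. We define $z=-\mathcal Sa$ and impose
\begin{gather}
f=\mathcal SH,\qquad v=\mathcal SF,\qquad n(\sigma,s)=\int_{s\omega(s)}^\sigma(Lz_\sigma)(u,s)\d u,\label{e:m1}\\
\partial_sP=\Lambda\Big(\frac{\mathcal M\partial_\sigma F+C_f\,\mathcal M\partial_\sigma H}{\mathcal Ma_\sigma}-C_n\cdot L\Big).\label{e:m2}
\end{gather}
Here $\partial_s$ and $\partial_\sigma$ are total derivatives in the new coordinates, while $C_f$ and $C_n$ are partial derivatives of the formula for $C$.

By \eqref{e:m1}, equation \eqref{e:m2} implies $z_\sigma\partial_sP=-\Lambda\partial_\sigma C$. Since $\partial_\sigma F=-Pa_\sigma-\Lambda\partial_\sigma C$, it follows that $\partial_s(v_\sigma-Pz_\sigma)=0$. Both $v_\sigma$ and $z_\sigma$ vanish at $s=\sigma$, so $v_\sigma=Pz_\sigma$. Thus \eqref{e:sys} holds wherever $z_\sigma\ne0$.

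In the upper region we use $\zeta=z-z_+(s)$ and mark the unknowns with hats. Let $\hat n$ solve the linear equation $\hat n_\zeta=\hat L$ with $\hat n(0,s)=n(s,s)$. Let $\hat a$ be the small solution of $\hat P=\hat v_\zeta$. As $z_+'(s)=-a(s,s)$, system \eqref{e:sys} becomes
\begin{equation}\label{e:up}
(\hat v,\hat f)(\zeta,s)=\int_0^s\Big[\big(\hat a-a(u,u)\big)(\hat v_\zeta,\hat f_\zeta)+(\hat F,\hat H)\Big](\zeta,u)\d u .
\end{equation}
Finally, the value is continuous across both edges if
\begin{equation}\label{e:match}
F(s,s)=\hat v_s(0,s),\qquad v(s\omega(s),s)=0 .
\end{equation}

\medskip\noindent\emph{Step 3: function spaces.}
Equations \eqref{e:m2} and \eqref{e:up} lose a derivative. We recover it by a version of Nagumo's estimate, as in the proof of the Cauchy--Kovalevskaya theorem by \citet{W85}. With $\tau$ in place of $s$, consider the unit disc $\mathbb D$ and the convex domains in $\mathbb C^2$
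\[
\Omega=\big\{(\sigma,\tau):\max(|\tau|,|\sigma|+\tfrac12|\tau-\sigma|)<1\big\},\qquad
\hat\Omega=\big\{(\zeta,\tau):|\tau|+\mathrm{dist}(\zeta,\R_+)<1\big\}.
\]
On each domain let $d$ be one minus the left side of the defining inequality. It is concave and comparable to the distance to the boundary.

Let $\cH^k$ be the Banach algebra of holomorphic functions whose derivatives of order at most $k$ are bounded and $\frac12$-H\"older. By the classical Hardy--Littlewood lemma, the norm of $\cH^0$ is equivalent to $\sup|\varphi|+\sup d^{1/2}|\nabla\varphi|$. Cauchy's estimate then gives $|\nabla^2\varphi|\le K\|\varphi\|d^{-3/2}$. We need four facts.

(a) \emph{The operator $\mathcal K:\cH^0(\Omega)\to\cH^1(\Omega)$ is bounded.} We have $d(\sigma,\sigma)\ge d(\sigma,\tau)+|\tau-\sigma|/2$. By concavity, at distance $x$ from $(\sigma,\tau)$ along the path of integration, $d$ is at least $d(\sigma,\tau)+x/2$. Hence
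\[
|\mathcal K\varphi_{\sigma\sigma}|\le K\|\varphi\|\int_0^\infty(d+x/2)^{-3/2}\d x\le K\|\varphi\|d^{-1/2}.
\]
All other terms in $\nabla^2\mathcal K\varphi$ are first derivatives of $\varphi$ at $(\sigma,\tau)$ or $(\sigma,\sigma)$, and they obey the same bound. The same argument shows that $\int_0^\tau$ maps $\cH^0(\hat\Omega)$ to $\cH^1(\hat\Omega)$, and hence $\cH^1(\hat\Omega)$ to $\cH^2(\hat\Omega)$.

(b) \emph{The operators $\mathcal M$, $\mathcal S$ and $\varphi\mapsto\int_\tau^\sigma\varphi(u,\tau)\d u$ are bounded on each $\cH^k(\Omega)$.} They are built from multiplication by coordinates and averages over linear maps of $\Omega$ into itself.

(c) \emph{The substitution $(\varphi,\omega)\mapsto\varphi(\tau\omega(\tau),\tau)$ is holomorphic from $\cH^1(\Omega)\times\cH^1(\mathbb D)$ to $\cH^1(\mathbb D)$ for $\omega$ near $1/4$.} Indeed, it equals
\[
\frac1{2\pi i}\oint_{|u-1/4|=1/5}\frac{\varphi(u\tau,\tau)}{u-\omega(\tau)}\d u,
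\]
and $|u|+|1-u|/2\le5/8+3/10<1$ on and inside the contour.

(d) \emph{The solution operator for $\hat n$ is bounded on $\cH^1(\hat\Omega)$, uniformly when $\rho$ is close to $\rho_0$ in $\cH^1(\mathbb D)$.} The coefficient matrix has the double eigenvalue $-1/\rho$. So the kernel in the variation-of-constants formula decays exponentially along the segment from $\zeta$ to $0$, and $d$ does not decrease along it. Differentiating the formula gives the weighted bounds.

\medskip\noindent\emph{Step 4: solving the system.}
At $t=a=0$ define the positive constants
\[
k_1=C_*\Lambda_{aa},\qquad k_2=1-\rho/C_*,\qquad k_3=\lambda_*\gamma\rho,\qquad \nu=k_2k_3/k_1 .
\]
Put $t_0=\eps^2/2$ and $s=\eps^2\tau$, and make the replacements
\[
\sigma\to\eps^2\sigma,\quad a\to\eps^2\nu a,\quad z\to\eps^4\nu z,\quad f\to\eps^4\nu k_2f,\quad v\to\eps^6\nu^2k_1v,\quad (n,\hat v,\hat f)\to\eps^7(n,\hat v,\hat f).
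\]
The variable $\zeta$ is not rescaled. The rescaled unknowns are taken in the following closed subspaces:
\begin{itemize}
\item $a,f,v,n\in\cH^1(\Omega)$, vanishing at the origin to orders at least $1,2,3,2$ respectively;
\item $\hat v,\hat f\in\cH^2(\hat\Omega)$, vanishing to order at least $3$ on $\tau=0$;
\item $\omega\in\cH^1(\mathbb D)$.
\end{itemize}
In terms of the rescaled unknowns, Taylor expansion gives, in $\cH^1$,
\[
F=-\eps^4\nu^2k_1\big(\tfrac12a^2+f\big)+O(\eps^6),\qquad H=\eps^2\nu k_2a+O(\eps^4),\qquad P=\eps^2\nu k_1a+O(\eps^4).
\]
Also $L=O(\eps^4)$, and $\hat n,\hat a,\hat F,\hat H=O(\eps^7)$. Equations \eqref{e:m1}--\eqref{e:match} therefore become
\begin{equation}\label{e:lim}
\begin{gathered}
a_\tau=1+O(\eps),\qquad f=\mathcal Sa+O(\eps),\qquad v=-\mathcal S\big(\tfrac12a^2+f\big)+O(\eps),\\
(n,\hat v,\hat f)=O(\eps),\qquad \big(\tfrac12a^2+f\big)(\tau,\tau)=O(\eps),\qquad \tau^{-3}v(\tau\omega,\tau)=0 .
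\end{gathered}
\end{equation}
The first equation is posed in $\cH^0(\Omega)$, and the next three in the spaces of their left sides. The last two are posed in $\cH^1(\mathbb D)$, the fifth with vanishing to order $2$. The vanishing orders are respected because $F$, $F_a$, $H$, $P$ and $L$ are zero whenever $a=v=f=0$ and $n=0$.

At $\eps=0$, a solution is $n=\hat v=\hat f=0$ and
\begin{equation}\label{e:sol}
a=\tau-2\sigma,\qquad z=-f=\frac{\tau^2}2-(\tau-\sigma)^2,\qquad v=\frac{(\tau-\sigma)^2(4\sigma-\tau)}3,\qquad\omega=\frac14 .
\end{equation}
Near it, $\mathcal Ma_\sigma$ is close to $-2$ and hence invertible in $\cH^0$. Also $z_\sigma=-\mathcal Ka_\sigma\in\cH^1$ by (a). By (a)--(d), each $O(\eps)$ in \eqref{e:lim} is thus a holomorphic map of the unknowns, bounded by $K\eps$ on a fixed ball. Its Lipschitz constant on a smaller ball is $O(\eps)$.

The derivative of the system at $\eps=0$ and \eqref{e:sol} is invertible. To see this, prescribe the right sides of the linearized equations. The first equation determines the variation of $a$ as $\chi(\sigma)+\mathcal K\varphi_1$, with $\varphi_1$ given and $\chi(0)=0$. The second and fifth then reduce to
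\[
-\tau\chi(\tau)+\int_0^\tau\chi(u)\d u=\varphi_2(\tau),
\]
where $\varphi_2\in\cH^1(\mathbb D)$ is given and vanishes to order $2$. The unique solution has $\chi'=-\varphi_2'/\tau\in\cH^0(\mathbb D)$. The variations of $f,v,n,\hat v,\hat f$ are now explicit. The last equation determines the variation of $\omega$, whose coefficient is $3/4$.

For small $\eps$, the contraction principle gives a locally unique solution within $O(\eps)$ of \eqref{e:sol}. By uniqueness and complex conjugation, it is real at real points.

\medskip\noindent\emph{Step 5: the strategy and its value.}
Consider real $0<\tau\le1/2$ and $\tau\omega\le\sigma\le\tau$. In rescaled variables,
\[
z_\sigma=(2+O(\eps))(\tau-\sigma),\qquad z_+'=(1+O(\eps))\tau,\qquad z_-'=-\big(\tfrac18+O(\eps)\big)\tau,
\]
and $\tau\omega(\tau)$ is increasing. So $(\sigma,\tau)$ parametrizes the middle region.

Return to the original variables. The function $v$ is continuous and is $C^1$ up to the boundary in each region. Its gradient is $O(s)$, and
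\[
v_z=\eps^2\nu k_1\big(\tau-2\sigma+O(\eps\tau)\big)\ \text{ in the middle region},\qquad v_z=O(\eps^7\tau^3)\ \text{ above it}.
\]
Hence \emph{$V_z$ jumps strictly upwards across both edges}. The function $f$ is $O(s^2)$. It is uniformly Lipschitz in $z$ on each region, since $f_z=-\mathcal M\partial_\sigma H/\mathcal Ma_\sigma$ in the middle one.

Use the contract $R_{\Lambda(t,a)}$ before $t_0$ and the myopic contract afterwards. The feedback is smooth inside each region. The claim-free paths are as follows.
\begin{itemize}
\item In the lower region $z$ is constant, and the edge $z_-$ moves away from it.
\item In the upper region $\zeta$ increases at the rate $\hat a-a(s,s)>0$.
\item In the middle region $\sigma$ is constant until $s=\sigma$. The path then follows $z_+$ and ends at $z=0$.
\end{itemize}
A path cannot leave $z_+$ downwards, because no interior path of the middle region comes from that edge. It cannot leave upwards, because its right derivative at departure would be $\hat a\ne a(s,s)$. So we have a Markov strategy, and (ii) holds.

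Along these paths, \eqref{e:m1} and \eqref{e:up} give $\d g/\d t=\Lambda\,\E[g(z)-g(z-\xi)]$ and $\d V/\d t=\Lambda C$. Along the controlled process, $g$ is therefore a square-integrable martingale, and $V-\frac\gamma2\langle g\rangle$ is a martingale. At $t_0$ we have $(V,g)=(V^*,g^*)$. Hence $g$ is the conditional mean of $W_T$ and $V=J_t$, which proves (i). At $\tau=1/2$ and $\sigma=1/4$, the function $v$ in \eqref{e:sol} is positive. This proves (iii), since $w_0$ enters only through the definition of $z$.

\medskip\noindent\emph{Step 6: the equilibrium inequality.}
Consider a deviation from $(t,z)$ that ends at $t'=t+h$. If $t'\ge t_0$, the continuation is myopic. Then $J_t^h\le V^*+O(h^2)=V+O(h^2)$.

Let $t'<t_0$. Let $\bar R_u$ be the contract used before the first claim, $z'$ the claim-free position at $t'$, and $Z$ the actual position. At date $t'$ put
\[
\Gamma(x)=V(z')-V(z'-x)+\frac\gamma2\big(g(z')-g(z'-x)\big)^2 .
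\]
Since $\E_t[g(Z)-g(z')]=O(h)$, the law of total variance gives
\[
J_t^h=V(t',z')-\E_t[\Gamma(z'-Z)]+O(h^2).
\]
If there is exactly one claim, at date $u$, then $z'-Z$ is within $Kh(1+x)$ of $x=\rho_{t'}\bar R_u(Y)$. For $x\ge0$, define $\Gamma_h(x)$ by replacing the square in $\Gamma(x)$ with its infimum over arguments within $Kh(1+x)$ of $x$. As $V$ is Lipschitz in $z$,
\begin{equation}\label{e:dev}
J_t^h\le V(t',z')-\int_t^{t'}\E[\Gamma_h(\rho_{t'}\bar R_u)]\d u+O(h^2).
\end{equation}
Moreover $\E[\Gamma_h(\xi)]=C+O(h)$, because $g$ is Lipschitz apart from two jumps and $\xi$ is exponential.

For small $\eps$ and $h$, Lemma \ref{l:best} applies to $x\mapsto\Gamma_h(\rho_{t'}x)/\rho_{t'}$ and $p=V_z(t',z')$. Derivatives are taken from the region that contains $(t',z')$. If $a_u$ is the drift of $z$ under $\bar R_u$, the lemma gives
\[
a_uV_z-\E[\Gamma_h(\rho_{t'}\bar R_u)]\le\max_a\{aV_z-\Lambda C\}+O(h)=-V_t+O(h).
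\]
Integrating and inserting this in \eqref{e:dev}, we obtain
\begin{equation}\label{e:tan}
J_t^h\le V(t',z')+(t-t')V_t(t',z')+(z-z')V_z(t',z')+O(h^2).
\end{equation}

Fix $s_0>0$. On $s\ge s_0/2$ the gradient of $V$ is uniformly continuous in each region. Near each edge, the upward jump of $V_z$ makes $V$ the maximum of $C^1$ extensions of its two pieces. So there the right side of \eqref{e:tan} is at most $V(t,z)+o(h)$, uniformly. On $s\le s_0$ we have $|\nabla v|\le Ks_0$, and the same bound holds with an additional term $Ks_0h$. Therefore
\[
\limsup_{h\downarrow0}\ h^{-1}\sup(J_t^h-J_t)\le Ks_0 .
\]
Letting $s_0\downarrow0$ completes the proof.
\end{proof}

\end{document}
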